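# Under SETH, Minimizing and Properly Learning Decision Trees in Dimension d Requires Exponent 2d

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Burroughs showed that axis-parallel decision trees of constant dimension $d$ are properly learnable. Their learner minimizes trees by a dynamic program whose running time has exponent $2d+1$. We show that, assuming the Strong Exponential Time Hypothesis (SETH), this exponent cannot be lowered by more than one. Under SETH, for every fixed $d\ge2$ and $\eta>0$:

1. A smallest tree equivalent to a given tree of size $t$, or consistent with $t$ given examples, cannot be found in time $O(t^{2d-\eta})$.
2. A smallest tree for a complete binary table of side $m$ cannot be found in time $O(m^{2d-\eta})$.
3. Trees of size $t$ over a domain of side $m$ cannot be properly learned from membership and equivalence queries in time $t^{2d-\eta}\,\mathrm{polylog}\,m$. Here proper means that the output is no larger than the target.

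We also solve the problems in (1) in expected time $O(t^{2d+0.9})$. Raising the lower bound in (1) or (2) above $2d$ would give a superquadratic lower bound for the min-plus matrix product.

**Keywords:** exact learning, PAC learning, axis-parallel decision trees, minimizing formula size, fine-grained complexity.

## 1. Introduction

Let $\mathcal N_m=\{0,\dots,m-1\}$. A decision tree over $\mathcal N_m^d$ compares one coordinate with a threshold at each internal node, so the inputs that reach a node form a box. Bshouty and Burroughs (2003, Theorem 12) used this to find a smallest tree for a given table in time $O(dm^{2d+1})$, by solving one subproblem per box. With their lattice projection, this minimizes a tree of size $t$ in time $O(t^{2d+1})$ and gives proper learning algorithms for constant $d$. Without the requirement of properness, the class is learnable in time polynomial in $d$, $t$ and $\log m$ (Beimel and Kushilevitz, 1998). We ask how much of the exponent $2d+1$ is needed.

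When the dimension is part of the input, minimization is NP-hard (Zantema and Bodlaender, 2000), and so is proper PAC learning with queries (Koch et al., 2023). These results do not identify the exponent in any fixed dimension. The closest earlier work is by Kobourov et al. (2023). They find a smallest tree consistent with $t$ examples in time $O(dt^{2d+1})$. They also prove that this problem is W[1]-hard in $d$, and that it has no $g(d)\,t^{o(d/\log d)}$ algorithm under the Exponential Time Hypothesis (ETH). We know of no stronger lower bound in terms of $d$ alone.

Under SETH we raise the lower bound on the exponent to $2d$, in every dimension $d\ge2$. In the plane, for example, the best exponent for $t$ examples lies between $4$ and $4.9$. Table 1 gives the bounds for minimization. The same reduction gives lower bounds for proper learning (Theorem 8). It also proves W[2]-hardness and removes the factor $\log d$ from the ETH bound (Corollary 9).

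| Input | Parameter | Earlier upper bound | Our upper bound | Our lower bound (SETH) |
|---|---|---|---|---|
| Tree | size $t$ | $2d+1$ | $2d+0.9$, randomized | $2d$ |
| Examples | number $t$ | $2d+1$ | $2d+0.9$, randomized | $2d$ |
| Complete table | side $m$ | $2d+1$ | unchanged | $2d$ |

Table 1: Exponents of the running time for fixed $d\ge2$.

To reach exponent $2d$, each of the $2d$ sides of a box must store an independent choice, and no dimension is left over for checking the choices. In our construction all sides move inward in stages. Nested segments copy each side's choice from one stage to the next. At each stage the sides block one another in a cycle, and the cycle can be opened only by a side whose choice satisfies the constraint of that stage.

Several ingredients come from earlier work. Kobourov et al. force cuts by pairs of oppositely labeled examples. Our wheels generalize the familiar pinwheel that obstructs guillotine cuts; see Pach and Tardos (2000) and Abed et al. (2015) for separation by such cuts. The passage from learning to minimization is Theorem 5 of Bshouty and Burroughs, with a faster simulation of the oracles. Our upper bounds combine the parsing method of Valiant (1975) with the monotone min-plus product of Chi et al. (2022).

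## 2. Preliminaries

This section fixes the problems, the learning models and the complexity assumptions. Except in Theorem 4 and Corollary 9, hidden constants may depend on $d$.

### 2.1 Decision Trees and Minimization

A *test* is a literal $[x_j\ge a]$. A decision tree has a test at each internal node and a label in $\{0,1\}$ at each leaf. Its *size* is the number of internal nodes. The size of a function is the least size of a tree that computes it.

Following Bshouty and Burroughs, we consider three problems. Each asks for a smallest tree that agrees with the input.

- MINEQUI DT: the input is a tree of size $t$.
- MINEQUI$^\star$ DT: the input is a set of $t$ labeled examples.
- MINEQUI DT$_U$: the input is the complete table of a function $\mathcal N_m^d\to\{0,1\}$.

### 2.2 Learning Models

An exact learner may ask membership, equivalence, subset, superset, disjointness and exhaustiveness queries (Angluin, 1988). The last five present a hypothesis $h$ and ask for a point at which $h$ and the target take prescribed values, if there is one. We allow $h$ to be a decision tree of any size, and posing the query takes at least as long as writing $h$. The learner is *proper* if it outputs a tree that computes the target and has at most the size of the target.

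A proper PAC learner receives examples from an arbitrary distribution and may ask membership queries. With probability at least $2/3$ it outputs a tree that has error at most $\varepsilon$ and at most the size of the target.

### 2.3 Complexity Assumptions

We use SETH (Impagliazzo and Paturi, 2001) in its randomized form. It states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $v$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)v})$. We reduce from the following problem.

> **$k$-COVER**
>
> Given sets $S_{\sigma,i}\subseteq\{1,\dots,D\}$ for $\sigma\in\mathbb Z_k$ and $1\le i\le n$.
>
> Decide whether there are indices $i_\sigma$ with $\bigcup_\sigma S_{\sigma,i_\sigma}=\{1,\dots,D\}$.

This is the $k$-orthogonal vectors problem with the supports complemented. Under SETH, for every $k\ge2$ and $\eta>0$ there is a $c$ such that $k$-COVER with $D\le c\log n$ has no bounded-error algorithm with running time $O(n^{k-\eta})$. This is the reduction of Williams (2005): sparsify the formula (Impagliazzo et al., 2001), divide its variables into $k$ groups, and list the set of clauses satisfied by each assignment to each group. We use SETH only through this consequence.

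## 3. Links and Wheels

In this section we relate the size of a tree to the number of segments that it cuts, and we give a gadget that controls where it cuts. Throughout, $d\ge2$, and every hyperplane is perpendicular to a coordinate axis.

### 3.1 Links

A *layout* is a list of $N$ axis-parallel segments in $\mathbb R^d$, called *links*. Each has positive length and integer ends. A segment may be listed several times, and its copies are different links.

A layout defines a Boolean function as follows. On axis $j$, give each end of the $r$th link the key $(\text{its } j\text{th coordinate},\,r)$. Sort the distinct keys lexicographically and replace the $q$th by $2q-1$. Doing this on every axis assigns to each end a *point* of $\mathcal N_m^d$, where $m=4N+1$. The original location of the end is its *position*. Tests act on points, whereas hyperplanes and other geometric notions refer to positions.

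Let $P$ be the set of these $2N$ points and let $f$ be its indicator function. Let $E$ consist of $P$ and all grid neighbors of points of $P$, labeled by $f$. All coordinates in $P$ are odd, so the neighbors have label $0$.

Suppose that a test on axis $j$ separates two points of $P$. Among the ends that pass, take one whose point has the least $j$th coordinate, and let $c$ be the $j$th coordinate of its position. Ends positioned below $c$ fail the test, and ends positioned above $c$ pass. We say that the test *lies on* the hyperplane $x_j=c$.

The *tests of a point* $p\in P$ are $[x_j\ge p_j]$ and $[x_j\ge p_j+1]$ for the $d$ axes $j$. The two ends of a link share $2(d-1)$ tests, its *side tests*. The link has four further tests, each belonging to one end. Different links share no test. A tree *breaks* a link if it separates the two ends at a node above which no side test of the link occurs. Put

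$$s(b)=2(d+1)N+2(d-1)b .$$

A *tangle* is a set $F$ of at least two links such that every test that separates some two ends in $F$ also separates the two ends of one link of $F$.

**Lemma 1**

1. *A tree that is consistent with $E$ and breaks $b$ links has size at least $s(b)$.*
2. *If some $b$ links can be deleted so that the remaining links contain no tangle, then $f$ has size at most $s(b)$.*

**Proof.** For (1), a point $p\in P$ and a neighbor of $p$ are separated by only one test. Hence all $2d$ tests of $p$ occur on its path, and all $2(d+1)N$ tests of the links occur in the tree. Each side test of a broken link occurs in both subtrees of the node that separates its ends.

For (2), call the remaining links *kept*. We build a tree from the root. Let $Q\ne\emptyset$ be the set of points of $P$ at the current node.

First apply every test of a point of $Q$ that does not divide $Q$ and is not yet on the path, with a $0$-leaf on its other branch. If $|Q|=1$, only that point reaches the resulting node, and we make it a $1$-leaf. Otherwise divide $Q$ as follows.

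- If $Q$ contains at least two kept links, they do not form a tangle. Divide them by a test that separates the ends of none of them.
- If $Q$ contains exactly one kept link and some other point, divide $Q$ by a side test of that link.
- In all other cases divide $Q$ by any test.

Raise the threshold of the chosen test to the least passing coordinate in $Q$. This leaves the division unchanged and makes the test a test of a point of $Q$. Recurse on both parts.

The resulting tree computes $f$. Every internal node carries a test of a point that reaches it, and no test is repeated on a path. So a side test occurs at most twice and any other test at most once. The ends of a kept link stay together until they are alone, and all its side tests are applied before they are separated. These tests therefore occur once, and the size is at most $s(b)$. □

The proof of (1) also shows that a tree consistent with $E$ sends different points of $P$ to different leaves.

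**Lemma 2** *Let $F$ be a tangle and $h$ a hyperplane.*

1. *If $h$ meets no link of $F$, then $F$ lies on one side of $h$.*
2. *If $h$ contains a link of $F$, then $h$ meets a link of $F$ that is perpendicular to $h$.*

**Proof.** For (1), some test separates all ends strictly below $h$ from all ends strictly above it. This test keeps the ends of each link of $F$ together, so it cannot divide $F$.

For (2), let $h$ be $x_j=c$, and let it contain $\mu\in F$. Let $a$ be the $j$th coordinate of the points of $\mu$. No other link has a point with this coordinate, so one of $[x_j\ge a]$ and $[x_j\ge a+1]$ separates two ends in $F$. It then separates the ends of some $\lambda\in F$. The link $\lambda$ is parallel to axis $j$, and its points have $j$th coordinates on either side of $a$. Hence its positions have $j$th coordinates at most $c$ and at least $c$. □

### 3.2 Wheels

Let $k=2d$. Index the signed unit vectors by $\mathbb Z_k$, so that $e_0,\dots,e_{d-1}$ is the standard basis and $e_{\sigma+d}=-e_\sigma$. Consecutive vectors are perpendicular. Write $x^\sigma=\langle x,e_\sigma\rangle$.

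A *wheel* has an integer center $o$ and integer radii $r_\sigma\ge2$ for $\sigma\in\mathbb Z_k$. Its *core* is the box $\{x:(x-o)^\sigma\le r_\sigma\text{ for all }\sigma\}$. Its *blade* $\sigma$ is the segment

$$\{o+r_\sigma e_\sigma+y\,e_{\sigma+1}\;:\;-1\le y\le r_{\sigma+1}+1\}.$$

The wheel may have *gates of direction* $\sigma$. These are pairwise disjoint intervals $[a,b]$ with integers $2\le a<b<r_\sigma$. For each such gate we remove the part of blade $\sigma-1$ on which $a<(x-o)^\sigma<b$. The remaining pieces of the blades are the links of the wheel.

```
                        |
 -------------          |
                        |
   |                    |
   |       o            |
   |                    |
   |
   |     ------      ------
   |            gate
```

Figure 1: A wheel in the plane with one gate.

Every link of a wheel has an end in the core. For each $\sigma$, exactly one end of the wheel has $(x-o)^\sigma=r_\sigma+1$, and all its other ends have smaller values. Given a tree consistent with $E$, the *splitting node* of a wheel is the deepest node reached by all its ends.

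**Lemma 3** *Suppose that a tree consistent with $E$ breaks no link of a wheel, and let $w$ be the splitting node.*

1. *Every end of the layout that is positioned in the core reaches $w$.*
2. *A link with an end in the core is broken if its ends are separated at $w$ or above $w$.*
3. *The test at $w$ lies on a hyperplane $(x-o)^\sigma=c$, where $c$ belongs to a gate of direction $\sigma$.*

**Proof.** Let $p$ be the point of an end in the core. On each axis, $p$ lies strictly between the points of the two extreme ends of the wheel. A test above $w$ keeps these two ends together. So it sends $p$ with them, and it is not a test of $p$. This proves (1). It also proves (2), because the side tests of a link are tests of both its ends.

By (2), the test at $w$ separates the ends of no link of the wheel. Write its hyperplane as $(x-o)^\sigma=c$ with $c\ge0$. The test divides the ends of the wheel, so $c\le r_\sigma+1$. If $c=r_\sigma+1$, it separates the extreme end from all the others, including the other end of the same link. If $c\le r_\sigma$ and $c$ is in no gate of direction $\sigma$, some link of blade $\sigma-1$ has its ends strictly on opposite sides of the hyperplane. Both cases are impossible, which proves (3). □

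## 4. Covering and Minimization

We now prove the reduction from which all our lower bounds follow.

**Theorem 4** *Let $d\ge2$. From an instance of $2d$-COVER one can construct a layout of $N=O(d^3D^2n)$ links and an integer $s$, in time $\mathrm{poly}(d)\,N\log N$, with the following properties.*

1. *If a tree of size at most $s$ is consistent with $E$, then there is a cover.*
2. *If there is a cover, then $f$ has size at most $s$.*

**Proof.** We may assume $n\ge2$ and $D\ge1$. Put

$$\beta=kD(n-1),\qquad b_\ell=4D+5+(3n+10)\ell,\qquad \rho_\ell=b_\ell+3n+4 .$$

For $1\le g\le n$, let $\iota_\ell(g)=g$ if $\ell$ is odd and $\iota_\ell(g)=n+1-g$ if $\ell$ is even. The layout has three kinds of parts.

*Small wheels.* For $\sigma\in\mathbb Z_k$ and $1\le\ell\le D$, the wheel $V_{\sigma,\ell}$ has center $b_\ell e_\sigma-4\ell e_{\sigma+1}$. Its radius in direction $\sigma$ is $3n+2$, and its other radii are $3$. Its only gate is $[2,3n+1]$, of direction $\sigma$. We include $\beta+1$ copies of this wheel.

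*Threads.* For $\sigma\in\mathbb Z_k$, $0\le\ell\le D$ and $1\le j\le n-1$, the thread $(\sigma,\ell,j)$ is the link

$$\{z\,e_\sigma-(4\ell+2)e_{\sigma+1}\;:\;b_\ell+3j+1\le z\le b_{\ell+1}+3(n-j)+2\}.$$

We include it once if $\ell\in\{0,D\}$ and twice otherwise. Its ends are in the cores of $V_{\sigma,\ell}$ and $V_{\sigma,\ell+1}$, respectively, whenever these wheels exist.

*Large wheels.* For $1\le\ell\le D$, the wheel $W_\ell$ has center $0$ and all radii equal to $\rho_\ell$. Its gates of direction $\sigma$ are

$$[\,b_\ell+3g-1,\;b_\ell+3g+1\,]\qquad\text{for those }g\in\{1,\dots,n\}\text{ with }\ell\in S_{\sigma,\iota_\ell(g)} .$$

We include one copy of this wheel.

The number of links is at most $kD\big((\beta+1)(k+1)+2(n-1)+n+1\big)=O(d^3D^2n)$. We set $s=s(\beta)$.

The small wheels and threads with first index $\sigma$ form *arm* $\sigma$. Everywhere on this arm,

$$x^\sigma>b_0\qquad\text{and}\qquad x^\tau<b_0\ \text{ for all }\tau\ne\sigma. \tag{A}$$

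Also, $V_{\sigma,\ell}$ lies in the range $b_\ell-4\le x^\sigma\le b_\ell+3n+3$. In particular, it lies in the core of $W_\ell$.

To count threads, define for $g_1,\dots,g_D\in\{1,\dots,n\}$

$$\Phi(g_1,\dots,g_D)=(n-g_1)+2\sum_{\ell=1}^{D-1}\max(g_\ell-1,\,n-g_{\ell+1})+(g_D-1).$$

Since $2\max(a,b)=a+b+|a-b|$, we have

$$\Phi(g_1,\dots,g_D)=D(n-1)+\sum_{\ell=1}^{D-1}|g_\ell+g_{\ell+1}-n-1|. \tag{B}$$

**Claim 5** *If a tree consistent with $E$ breaks at most $\beta$ links, then there is a cover.*

**Proof of Claim 5.** For each small wheel $V_{\sigma,\ell}$, fix a copy with no broken link. By Lemma 3(3), the test at its splitting node lies on $x^\sigma=b_\ell+c$ for an integer $c\in[2,3n+1]$. Let $g_{\sigma,\ell}$ be the unique $g\in\{1,\dots,n\}$ with $|c-3g|\le1$.

If $j\le g_{\sigma,\ell}-1$, then $3j+1<c$, so the ends of thread $(\sigma,\ell,j)$ are strictly on opposite sides of this hyperplane. If $j\le n-g_{\sigma,\ell}$, then $c<3(n-j)+2$, so the same holds for thread $(\sigma,\ell-1,j)$. Each of these threads has an end in the core of $V_{\sigma,\ell}$. By parts (1) and (2) of Lemma 3, all their copies are broken.

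Thus at least $\Phi(g_{\sigma,1},\dots,g_{\sigma,D})$ threads of arm $\sigma$ are broken. By (B), these numbers add up to at least $\beta$ over all arms. Equality must hold, which has two consequences.

- We have $g_{\sigma,\ell}+g_{\sigma,\ell+1}=n+1$ for all $\sigma$ and all $\ell<D$. So $i_\sigma=\iota_\ell(g_{\sigma,\ell})$ does not depend on $\ell$.
- No link of a large wheel is broken.

Fix $\ell$, and let $w$ be the splitting node of $W_\ell$. By Lemma 3(3), its test lies on $x^\sigma=b_\ell+c$, where $|c-3g|\le1$ and $\ell\in S_{\sigma,\iota_\ell(g)}$ for some $\sigma$ and $g$. By Lemma 3(1), all ends of the fixed copy of $V_{\sigma,\ell}$ reach $w$. This copy has ends strictly on both sides of the hyperplane, so $w$ is also its splitting node. Hence $g=g_{\sigma,\ell}$ and $\ell\in S_{\sigma,i_\sigma}$. As $\ell$ was arbitrary, the indices $i_\sigma$ give a cover. □

**Claim 6** *If there is a cover, then $\beta$ links can be deleted so that no tangle remains.*

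**Proof of Claim 6.** Let $(i_\sigma)$ be a cover. For $1\le\ell\le D$, put $g_{\sigma,\ell}=\iota_\ell(i_\sigma)$ and let $h_{\sigma,\ell}$ be the hyperplane $x^\sigma=b_\ell+3g_{\sigma,\ell}$. Let $h_{\sigma,0}$ be the hyperplane $x^\sigma=b_0$.

Delete every thread that meets one of these hyperplanes. Arm $\sigma$ loses exactly $\Phi(g_{\sigma,1},\dots,g_{\sigma,D})=D(n-1)$ threads, so $\beta$ links are deleted in all. The hyperplanes meet no remaining link of any arm, by (A) and because $h_{\sigma,\ell}$ passes through the interior of the gate of $V_{\sigma,\ell}$ for $\ell\ge1$.

We divide the remaining links into *pieces*, in rounds $\ell=D,D-1,\dots,0$. In round $\ell\ge1$, choose $\tau$ with $\ell\in S_{\tau,i_\tau}$. In round $0$, choose any $\tau$. For $\sigma=\tau,\tau+1,\dots,\tau+k-1$ in turn, remove all links still present that lie beyond $h_{\sigma,\ell}$ in direction $e_\sigma$. They form one piece.

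When $h_{\sigma,\ell}$ is used, it meets no link that is still present. Only the large wheels need checking. Step $\sigma$ of round $\ell\ge1$ removes all that is left of blade $\sigma$ of $W_\ell$. So the wheels $W_{\ell'}$ with $\ell'>\ell$ are gone before round $\ell$, while those with $\ell'<\ell$ do not reach $h_{\sigma,\ell}$. In $W_\ell$, only blade $\sigma-1$ could meet $h_{\sigma,\ell}$. For $\sigma=\tau$ the hyperplane passes through the interior of a gate of that blade. For every later $\sigma$, that blade was removed in the preceding step.

After round $0$ no link is left. Suppose that there is a tangle $F$. By Lemma 2(1) it lies within one piece, say the one removed by $h_{\sigma,\ell}$. Each link of this piece is of one of the following kinds, where we ignore wheels that do not exist.

- (a) Blade $\sigma$, or the outer link of blade $\sigma-1$, of a copy of $V_{\sigma,\ell}$.
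- (b) A link of a copy of $V_{\sigma,\ell+1}$, other than blade $\sigma$.
- (c) A link of blade $\sigma$ of $W_\ell$.
- (d) A link of blade $\sigma-1$ of $W_\ell$.
- (e) A thread $(\sigma,\ell,j)$.

The links of kind (e) lie in the hyperplane $x^{\sigma+1}=-4\ell-2$. The links of the piece that are perpendicular to this hyperplane are:

- blade $\sigma$ of $V_{\sigma,\ell}$, on which $x^{\sigma+1}\ge-4\ell-1$;
- blade $\sigma+d$ of $V_{\sigma,\ell+1}$, on which $x^{\sigma+1}\le-4\ell-3$;
- the links of kind (c), on which $x^{\sigma+1}\ge-1$.

None of them meets the hyperplane. By Lemma 2(2), $F$ has no link of kind (e).

The links of kind (d) lie in the hyperplane $x^{\sigma-1}=\rho_\ell$, and all other links of the piece satisfy $x^{\sigma-1}<b_0$. By Lemma 2(2) again, $F$ has no link of kind (d).

Links of kinds (a), (c) and (b) satisfy $x^\sigma\le\rho_\ell-1$, $x^\sigma=\rho_\ell$ and $x^\sigma\ge\rho_\ell+2$, respectively. By Lemma 2(1), all links of $F$ are of a single kind. So $F$ consists of links from copies of one wheel, and at least one of the $k\ge4$ blades is not represented in $F$.

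Let this wheel have center $o$ and radii $r_\nu$. A link of blade $\nu$ lies in the hyperplane $(x-o)^\nu=r_\nu$. The blades perpendicular to this hyperplane are $\nu-1$ and $\nu+d-1$, and the second satisfies $(x-o)^\nu\le1<r_\nu$. By Lemma 2(2), if blade $\nu$ is represented in $F$ then so is blade $\nu-1$. Going around the cycle, every blade is represented, a contradiction. □

Part (1) of the theorem follows from Lemma 1(1) and Claim 5. Part (2) follows from Claim 6 and Lemma 1(2). □

## 5. Negative and Positive Results

We first apply Theorem 4 to minimization and learning, and then bound the room left above the exponent $2d$.

### 5.1 Lower Bounds

**Theorem 7** *Assume SETH, and fix $d\ge2$ and $\eta>0$. Neither* MINEQUI DT *nor* MINEQUI$^\star$ DT *can be solved in time $t^{2d-\eta}\,\mathrm{polylog}\,m$, and* MINEQUI DT$_U$ *cannot be solved in time $O(m^{2d-\eta})$. This holds for bounded-error algorithms, even if only the minimum size is required.*

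**Proof.** We may assume $\eta<1$. Apply Theorem 4 to an instance of $2d$-COVER with $D=O(\log n)$. Then $N$, $m$ and $|E|$ are all $O(n\log^2n)$.

The construction in Lemma 1(2), with no kept links, gives a tree for $f$ of size at most $4dN$ in time $O(N^2)$. The table of $f$ can be written in time $O(m^d)$. Take as input this tree, the examples $E$, or the table. In each case the minimum size is at most $s$ if and only if there is a cover. Any of the stated algorithms would therefore solve $2d$-COVER in time $O(n^{2d-\eta/2})$. □

**Theorem 8** *Assume SETH, and fix $d\ge2$ and $\eta>0$. For decision trees of size $t$ over $\mathcal N_m^d$:*

1. *No proper exact learner runs in time $t^{2d-\eta}\,\mathrm{polylog}\,m$, even with all the queries of Subsection 2.2.*
2. *No proper PAC learner for arbitrary distributions runs in time $(t+1/\varepsilon)^{2d-\eta}\,\mathrm{polylog}\,m$, even with membership queries.*

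**Proof.** We again assume $\eta<1$ and run the learner on the target $f$ from the proof of Theorem 7. Its size is $O(N)$.

Store $P$ in a range tree (Bentley, 1980). After $N\,\mathrm{polylog}\,N$ preprocessing, we can find a point of $P$ in a given box, or report that there is none, in time $\mathrm{polylog}\,N$. This answers membership queries. We can also find a zero of $f$ in a box, because a box with more than one grid point contains a point with an even coordinate. For any other query, we compute the box of each leaf of the hypothesis and look in it for the required value of $f$. The simulation thus slows the learner by only a polylogarithmic factor.

A proper exact learner returns a tree of size at most $s$ if and only if there is a cover. This proves (1).

For (2), use the uniform distribution on $E$ and $\varepsilon=1/(2|E|)$. With probability at least $2/3$, the output is consistent with $E$ and has at most the size of $f$. In that event, by Theorem 4, its size is at most $s$ if and only if there is a cover. □

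**Corollary 9** *With parameter $d$, both* MINEQUI DT *and* MINEQUI$^\star$ DT *are* W[2]*-hard. Under ETH, neither can be solved in time $g(d)\,t^{o(d)}$ for any computable $g$.*

**Proof.** Deciding whether an $n$-vertex graph has a dominating set of at most $k$ vertices is W[2]-hard (Downey and Fellows, 1995). Under ETH it has no $g(k)\,n^{o(k)}$ algorithm (Chen et al., 2006). By adding at most three isolated vertices and increasing $k$ accordingly, we may assume $k=2d\ge4$. Let $S_{\sigma,i}$ be the closed neighborhood of vertex $i$, so that $D=n$. Theorem 4 then gives, in polynomial time, equivalent instances of both problems with $t=O(d^4n^3)$. □

### 5.2 Upper Bounds

The *min-plus product* of matrices $X$ and $Y$ has entries $\min_c(X_{ac}+Y_{cb})$. Chi et al. (2022) compute it for $M\times M$ matrices in expected time $\tilde O(M^{(3+\omega)/2})$, provided that the entries are nonnegative integers of value $O(M)$ and the rows of $Y$ are nondecreasing. Since the matrix multiplication exponent satisfies $\omega<2.38$, this time is $O(M^{2.69})$.

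**Theorem 10** *Fix $d\ge2$.*

1. *Let $\gamma\ge0$. Suppose that min-plus products of $q\times q$ matrices with entries in $\{0,\dots,U\}$ can be computed in time $q^{2+\gamma}\,\mathrm{polylog}(qU)$. Then* MINEQUI DT *and* MINEQUI$^\star$ DT *can be solved in time $\tilde O(t^{2d+\gamma})$, and* MINEQUI DT$_U$ *in time $\tilde O(m^{2d+\gamma})$.*
2. *Unconditionally,* MINEQUI DT *and* MINEQUI$^\star$ DT *can be solved in expected time $O(t^{2d+0.9})$.*

**Proof.** If the input is a tree, some smallest equivalent tree uses only the thresholds of the input (Bshouty and Burroughs, 2003, Lemma 1). If it is a set of examples, replace coordinates by their ranks. In every case we obtain a table, possibly with unspecified entries. Pad it with unspecified entries so that its side is $M-1$, where $M$ is a power of two. We take $M=\Theta(t)$ for the first two problems and $M=\Theta(m)$ for the third.

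A box is a product of intervals $[a,b)$ with $0\le a<b<M$. Its *value* is the least size of a tree that agrees with the table on it. The value is $0$ if the specified entries in the box are all equal, which prefix sums decide in constant time. Otherwise it is one plus the least sum of the values of two boxes into which it can be cut. We evaluate this recurrence in batches.

Order the pairs $(a,b)\in\{0,\dots,M-1\}^2$ recursively by quadrants. The quadrant with large $a$ and small $b$ comes first, and the one with small $a$ and large $b$ comes last. Then every dyadic square is visited consecutively, and every interval comes after its proper subintervals. Process the boxes in the resulting lexicographic order.

For $a<c<b$, let $q$ be the largest power of two such that $a,c,b$ lie in three distinct dyadic blocks $A<C<B$ of length $q$. By maximality, $C$ is the sibling of $A$ or of $B$. So each pair $(A,B)$ has at most two such blocks $C$. The squares $A\times C$ and $C\times B$ are both finished before $A\times B$ begins.

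Fix an axis and the intervals on the other axes. On reaching the first box whose interval on this axis lies in $A\times B$, compute, for each such $C$, the min-plus product of the values on $A\times C$ and on $C\times B$. Record the results as candidate sums for the boxes of $A\times B$. Every cut of a box has then been considered by the time that box is evaluated.

If a product of order $q$ takes time $T(q)\ge q^2$, the total time is

$$O\Big(M^{2d-2}\sum_q (M/q)^2\,T(q)\Big)=O\Big(M^{2d}\sum_q T(q)/q^2\Big),$$

where $q$ ranges over the powers of two up to $M$. A smallest tree is recovered from the values in time $O(M^{d+1})$. This proves (1).

For (2), all values are at most $t=O(M)$, and they do not decrease when a box grows. So the right factor of each product has nondecreasing rows. We can compute the product directly, or pad both factors to order $M$ by repeating their last rows and columns and use the algorithm of Chi et al. Hence

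$$T(q)/q^2=O\big(\min(q,\;M^{2.69}/q^2)\big)=O(M^{0.897}),$$

and the total expected time is $O(t^{2d+0.9})$. □

## 6. Conclusion and Open Problems

Under SETH, the number of boxes, which has exponent $2d$, is essentially a lower bound on the time needed to minimize a decision tree in any fixed dimension $d\ge2$. The same exponent is needed for proper exact learning, even when only the final hypothesis has to be small. By Theorem 10(1), deriving a larger exponent for minimization from SETH would also derive a superquadratic lower bound for the min-plus product. We know of no such bound.

For trees and examples, the exact exponent between $2d$ and $2d+0.9$ remains open. Our reduction produces only a small additive gap in size, so it does not determine the exponent of $\alpha$-proper learning for a constant $\alpha>1$. The distribution in Theorem 8(2) is not a product distribution, and we do not know whether that bound holds for product distributions.
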